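# Cross-validation after screening in high-dimensional linear discriminant analysis with moderately clipped LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized linear discriminant analysis (LDA) is often evaluated by screening the $p$ variables once, on all $n$ samples, and then cross-validating the fit on the $d$ variables that remain. This reuses the held-out labels, but it looks harmless when $d\gg n$, since the penalty discards most screened variables anyway. We find the exact limit of the cross-validated error for the moderately clipped LASSO, which includes LASSO and the minimax concave penalty. For the leave-one-out LASSO the error is asymptotically

$$\Phi\left(-\frac{\Delta}{2}-\kappa\left(\sqrt{\frac{\log(p/d)}{\log(d/n)}}-\frac{2}{\Delta}\right)_+\right),$$

where $\Delta$ is the Mahalanobis distance and $\kappa n$ is the number of selected variables. The true error tends to the Bayes error $\Phi(-\Delta/2)$. Thus the bias has a sharp boundary, beyond which cross-validation reports less than the Bayes error. The bias is absent for weak signals, and a check with permuted labels can miss it completely.

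**Keywords:** high-dimensional LDA, moderately clipped LASSO, screening, cross-validation, selection bias

## 1. Introduction

The direction vector of LDA can be estimated in high dimensions by penalized least squares on the class labels. Mai *et al.* (2012) used LASSO (Tibshirani, 1996) for this purpose. Chang *et al.* (2021) used the moderately clipped LASSO (MCL) of Kwon *et al.* (2015), whose extreme cases are LASSO and the minimax concave penalty (MCP) (Zhang, 2010). In the micro-array study described in their Section 4.2, marginal screening (Fan and Lv, 2008) first retains $d\in\{400,800,1600\}$ genes, with $n$ between 104 and 181. The penalties are then compared by leave-one-out cross-validation.

Selecting variables before cross-validation is known to be optimistic (Ambroise and McLachlan, 2002; Simon *et al.*, 2003; Zhu *et al.*, 2008). The evidence is mainly numerical, including the large benchmark of Roth (2026). The standard demonstration uses random labels (Hastie *et al.*, 2009, Section 7.10.2; Baygin *et al.*, 2026). Moscovich and Rosset (2022) derived bias formulas in simple models, but for preprocessing that ignores the labels. These works do not say what happens when the screening is mild and a sparse estimator makes the real selection inside each fold. We know of no limit formula or threshold for that case.

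We therefore ask how many variables the screening must retain for cross-validation of the penalized LDA to be consistent, and what is reported otherwise. Let $R^2=\Delta^2/(4+\Delta^2)$. For leave-one-out cross-validation, the boundary on the logarithmic scale is

$$d=n^{1-R^2}p^{R^2}.$$

Below it, a lightly penalized fit uses the irrelevant variables to reconstruct a fixed multiple of each held-out label, and we compute this multiple exactly. The result covers $K$-fold cross-validation, correlated variables, a growing number of relevant variables, and non-convex penalties. We also prove that inner cross-validation favors the biased fits, and that the bias can vanish under random labels.

The closest technical work is the analysis of minimum $\ell_1$-norm interpolation by Koehler *et al.* (2021) and Wang *et al.* (2022). Our use of Gordon's inequality follows theirs. The latter paper also showed that $\ell_1$ overfitting can be harmless when $p/n\to\infty$. Neither treats screening or a test sample that depends on the fit.

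Section 2 describes the procedure. Section 3 states the results, Section 4 evaluates the formula, and Section 5 concludes. All proofs are in the Appendix.

## 2. Penalized linear discriminant analysis after screening

### 2.1. Model and screening

Let $(x_i,c_i)$, $i\le n$, be independent samples with $c_i$ uniform on $\{1,2\}$ and $x_i\mid c_i\sim N_p(\mu_{c_i},\Sigma)$. Let $X$ be the $n\times p$ data matrix and $s$ the vector with entries $s_i=(-1)^{c_i}$. Put

$$\theta=\mu_2-\mu_1,\qquad \Delta^2=\theta^T\Sigma^{-1}\theta,\qquad \beta^*=\frac{4}{4+\Delta^2}\,\Sigma^{-1}\theta .$$

The vector $\beta^*$ is the Bayes direction on the least squares scale. Let $\mathcal A$ be its support, $q=|\mathcal A|$ and $\mathcal N=\mathcal A^c$.

The screened set $\mathcal D$ consists of the $d$ variables with the largest absolute differences between the class means, computed from **all** $n$ samples.

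### 2.2. Estimation and cross-validation

Let $\mathcal I\subset\{1,\dots,n\}$ be a non-random training set of size $m$, with class counts $m_1,m_2$. Set $y_i=s_im/m_{c_i}$ for $i\in\mathcal I$ and $y_i=0$ otherwise. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are supported on $\mathcal I$ and sum to zero, and let $Z=HX$. The estimator $\hat\beta$ is any global minimizer of

$$Q(\beta)=\frac{\|y-Z\beta\|^2}{2m}+\sum_{j=1}^pJ_{\lambda,\gamma}(|\beta_j|)\quad\text{subject to }\operatorname{supp}(\beta)\subset\mathcal D. \tag{2.1}$$

Here $\|\cdot\|$ is the Euclidean norm, $J_{\lambda,\gamma}(0)=0$, and $J'_{\lambda,\gamma}(x)=\max\{\lambda-x/a,\gamma\}$ with $a>1$ and $0\le\gamma\le\lambda$. LASSO is the case $\gamma=\lambda$ and MCP is the case $\gamma=0$.

As in Mai *et al.* (2012), a point $x$ is assigned to class 2 when

$$S_{\mathcal I}(x)=\left(x-\frac{\hat\mu_1+\hat\mu_2}{2}\right)^T\hat\beta+\frac{\hat\beta^T\hat\Sigma\hat\beta}{\hat\theta^T\hat\beta}\log\frac{m_2}{m_1}>0. \tag{2.2}$$

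The class means $\hat\mu_c$, their difference $\hat\theta$ and the pooled covariance $\hat\Sigma$ are computed from the training set. We set $S_{\mathcal I}=0$ if $\hat\theta^T\hat\beta\le0$.

Let ERR be the error rate of this rule on a new sample, given the data. For cross-validation, split the samples into $K$ folds whose sizes differ by at most one, with $K\ge2$ fixed or $K=n$. Let CV be the fraction of samples misclassified by the rule trained on the other folds. The same $\mathcal D$ is used in every fold.

## 3. Selection bias with moderately clipped LASSO

### 3.1. Definition

Suppose that

$$\frac{\log(d/n)}{\log(p/n)}\to\delta\in[0,1],\qquad \frac mn\to1-\varepsilon\in(0,1].$$

Thus $\varepsilon=1/K$ for fixed $K$, and $\varepsilon=0$ for leave-one-out. Define angles $0\le\psi\le\phi<\pi/2$ by

$$\sin^2\phi=\frac{\Delta^2+4\varepsilon}{\Delta^2+4},\qquad \sin^2\psi=\min\{\delta,\sin^2\phi\},$$

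and put

$$T=\sqrt{2\log(p/n)},\qquad \sigma=\frac{4}{\sqrt{4+\Delta^2}},\qquad h=\cos(\phi-\psi),\qquad \lambda_0=\frac{\sigma hT}{\sqrt m}.$$

The angle $\phi$ is the limiting angle between the label vector $s$ and the ideal training residual $r^*=y-Z\beta^*$. The level $\lambda_0$ is where the irrelevant variables begin to absorb a positive fraction of $r^*$. Finally, let

$$\nu=\lim\min\{1,\lambda/\lambda_0\},\qquad \ell=(1-\nu)\,\frac{\tan(\phi-\psi)}{\tan\phi}. \tag{3.1}$$

We call $\ell$ the leakage coefficient.

### 3.2. Asymptotic properties

Limits of random quantities are in probability. For vectors, $o_P(\cdot)$ and $O_P(\cdot)$ refer to the Euclidean norm. The first lemma, a form of Chevet's inequality, bounds what Gaussian columns can fit.

**Lemma 1.** *Let $G$ be an $n'\times k$ matrix with independent $N(0,\Gamma)$ rows, where $\Gamma_{jj}\le1$ and $\lambda_{\max}(\Gamma)\le b$. For each $\tau>0$ there is a random $M\ge0$ such that*

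$$\|Gw\|\le\tau\|w\|_1+M\|w\|\ \text{ for all }w,\qquad EM^2\le3bn'+4k\tau^{-3}e^{-\tau^2/2}.$$

**Remark 1.** Per unit of $\ell_1$ norm, the noise in $p$ columns can fit vectors of length about $T$. Orthogonally to the labels, the screened columns are just $d$ ordinary Gaussian columns, which reach only about $\sqrt\delta\,T$. The available fits therefore lie in the intersection of a ball and a cylinder around $s$. When $\delta<\sin^2\phi$, the cheapest way to fit $r^*$ tilts toward $s$, and $s$ contains the held-out labels.

We use the following conditions.

**(C1)** $\Delta>0$ is fixed, $\Sigma$ has unit diagonal, and its eigenvalues lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

**(C2)** $d\le p$, $d/n\to\infty$, $q\log p=o(n)$ and $\min_{j\in\mathcal A}|\theta_j|\gg\sqrt{\log p/n}$. The limits $\delta$ and $\varepsilon$ exist.

**(C3)** $q\lambda^2\to0$, and the limit $\nu$ exists and is positive. Either $\gamma=\lambda$, or $a$ is fixed with $ab_1\nu^2>1$.

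**Remark 2.** Condition (C2) ensures that the screening keeps the relevant variables. At $\nu=1$, the last inequality in (C3) is $b_1>1/a$, which parallels the sparse Riesz condition of Chang *et al.* (2021). No irrepresentable condition is needed, and $\gamma\in[0,\lambda]$ is arbitrary.

Call a random vector supported on $\mathcal D$ a *near-minimizer* if its value of $Q$ exceeds the minimum in (2.1) by $o_P(1)$.

**Lemma 2.** *Under (C1)–(C3), every near-minimizer $\beta$ satisfies*

$$\beta=(1-\ell)\beta^*+o_P(1),\qquad \frac{hT\|\beta\|_1}{\sqrt m}\to(1-\nu)\sigma,\qquad y-Z\beta=\nu r^*+o_P(\sqrt n),$$

*and*

$$X\beta=(1-\ell)X\beta^*+2\ell s+(1-\nu-\ell)r^*+o_P(\sqrt n). \tag{3.2}$$

The vector $r^*$ vanishes outside $\mathcal I$, so (3.2) suggests the value of a held-out score. However, a remainder of size $o_P(\sqrt n)$ says nothing about the single coordinate used by leave-one-out. The next lemma controls that coordinate.

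**Lemma 3.** *Under (C1)–(C3), for any non-random $i\notin\mathcal I$,*

$$x_i^T\hat\beta=(1-\ell)\,x_i^T\beta^*+2\ell s_i+o_P(1).$$

**Theorem 1.** *Under (C1)–(C3), $\mathrm{ERR}\to\Phi(-\Delta/2)$, whereas*

$$\mathrm{CV}\to\Phi\left(-\frac\Delta2-\frac{\ell}{1-\ell}\left(\frac\Delta2+\frac2\Delta\right)\right). \tag{3.3}$$

*In particular, cross-validation is inconsistent if and only if*

$$\nu<1\quad\text{and}\quad\delta<\frac{\Delta^2+4\varepsilon}{\Delta^2+4}.$$

**Remark 3.** The stronger the signal, the more variables must be retained. For example, suppose that $p=n^2$ and the Bayes error is $0.05$. Then leave-one-out cross-validation with $\nu<1$ is still inconsistent when $d=n^{1.7}$.

For LASSO the limit can be expressed through the model size.

**Theorem 2.** *Assume (C1)–(C3) with $\gamma=\lambda$. Then*

$$\frac{|\operatorname{supp}(\hat\beta)|}{m}\to\kappa=1-\frac{\nu}{1-\ell}.$$

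*For leave-one-out cross-validation with $\delta>0$,*

$$\mathrm{CV}\to\Phi\left(-\frac\Delta2-\kappa\left(\sqrt{\frac{1-\delta}{\delta}}-\frac2\Delta\right)_+\right). \tag{3.4}$$

One might hope that tuning by cross-validation avoids the range $\nu<1$. It does the opposite.

**Corollary 1.** *Assume (C1), (C2), $\gamma=\lambda$ and $\delta<R^2$. Within each leave-one-out training set, choose $\lambda$ from a finite grid $l_kT/\sqrt n$, with fixed $0<l_1<l_2<\cdots$, by minimizing a $K$-fold cross-validated error that uses the same $\mathcal D$. Suppose that $l_1$ gives $\nu<1$ at $\varepsilon=0$. Then, in any given training set, $l_1$ is chosen with probability tending to one. The nested leave-one-out error has the limit (3.3) for $l_1$, which is the most biased value on the grid.*

The last theorem concerns the usual diagnostic for selection bias.

**Theorem 3.** *Let $\theta=0$, $\Sigma=I$ and $\gamma=\lambda$. Suppose that $p\ge n^{1+b}$ for some $b>0$, $\log p=o(n)$, $\delta>0$, and $\lambda\sqrt n/T$ has a finite positive limit. Then each leave-one-out fit equals the unscreened fit with probability tending to one, and $E(\mathrm{CV})\to1/2$.*

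**Remark 4.** Let $\Sigma=I$, let $q$ be bounded, and let $0<\delta<R^2$ and $\nu<1$, with $p$ and $\lambda$ as in Theorem 3. After a random permutation of the labels, the standardized screening statistics of the relevant variables are $O_P(1)$, while the cut-off diverges. These variables are discarded, and Theorem 3 applies to the others. The same procedure thus reports the correct error $1/2$ on average under permuted labels, and less than the Bayes error under the real labels.

## 4. Numerical illustrations

### 4.1. Size of the bias

Table 1 evaluates (3.4) at the Bayes error $0.2$ used by Chang *et al.* (2021), for which the boundary is $\delta=0.415$. The entries are values of the formula, not simulation results.

Table 1: Limit of the leave-one-out error of LASSO when the true error tends to 0.2

| | $\delta=0.1$ | $\delta=0.2$ | $\delta=0.3$ | $\delta=0.4$ | $\delta=0.5$ |
|---|---|---|---|---|---|
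| $\kappa=0.1$ | 0.153 | 0.178 | 0.191 | 0.199 | 0.200 |
| $\kappa=0.3$ | 0.083 | 0.139 | 0.173 | 0.197 | 0.200 |
| $\kappa=0.6$ | 0.027 | 0.092 | 0.148 | 0.194 | 0.200 |

### 4.2. Micro-array dimensions

In Table 3 of Chang *et al.* (2021), the ratio $\log(d/n)/\log(p/n)$ lies between $0.18$ and $0.52$, and LASSO selects between $0.22n$ and $0.40n$ genes. These values are on the biased side of the boundary whenever the Bayes error is below $0.14$. For the Chin data with $d=400$, solving (3.4) for $\Delta$ turns the reported error $0.10$ into $0.15$. This only indicates a possible scale. The approximation is logarithmic, and gene expression data need not satisfy (C1).

## 5. Concluding remarks

Retaining many more variables than samples does not make it safe to screen before cross-validating the penalized LDA. The required number grows with the signal, and a satisfactory result under permuted labels gives no assurance. The screening should be repeated inside each fold.

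Our results assume balanced classes and screening by mean differences of variables with unit variance. For non-convex penalties they concern global minimizers, and we do not claim that the bound on $a$ in (C3) is necessary. Theorems 2 and 3 are proved only for LASSO.

## Appendix

We use three published results.

**(SF)** If two Gaussian processes have equal means, and the increments of the first have variances no larger than those of the second, then the expected supremum of the first is no larger (Adler and Taylor, 2007, Theorem 2.2.3).

**(G)** Let $G_0,g_1,g_2$ have independent $N(0,1)$ entries, let $w$ and $x$ range over compact sets, and let $F$ be continuous. Then for every $c$,

$$P\Big(\min_w\max_x\{x^TG_0w+F(w,x)\}<c\Big)\le2P\Big(\min_w\max_x\{\|w\|g_1^Tx+\|x\|g_2^Tw+F(w,x)\}\le c\Big).$$

No convexity is required (Gordon, 1988; Thrampoulidis *et al.*, 2014, Theorem II.1(i)).

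**(S)** If $g$ is standard Gaussian and the vector field $f$ belongs to the Gaussian Sobolev space $W^{1,2}$, then $E(g^Tf-\operatorname{div}f)^2\le E\|f\|^2+E\|\nabla f\|_F^2$ (Bellec and Zhang, 2021).

**Proof of Lemma 1:** Let $M$ be the supremum of $x^TGw-\tau\|w\|_1$ over $\|x\|=1$ and $\|w\|\le1$. Write $\|w\|_\Gamma^2=w^T\Gamma w$. The increment between $(x,w)$ and $(x',w')$ has variance

$$\|w-w'\|_\Gamma^2+\|x-x'\|^2\,w^T\Gamma w'\le\|w-w'\|_\Gamma^2+b\|x-x'\|^2.$$

Compare with the process $\sqrt b\,g_1^Tx+g^Tw-\tau\|w\|_1$, where $g\sim N(0,\Gamma)$. By (SF),

$$EM\le\sqrt{bn'}+\Big\{\sum_jE(|g_j|-\tau)_+^2\Big\}^{1/2}.$$

Each summand is at most $2\tau^{-3}e^{-\tau^2/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}M\le b$, and the bound follows. □

### Notation and elementary facts

By translation invariance, take $\mu_1+\mu_2=0$. Put

$$t=X\beta^*,\qquad \vartheta=\theta/(\theta^T\beta^*),\qquad W=X-t\vartheta^T,$$

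and let $\mathcal F$ be generated by the labels and $t$. The products $s_it_i$ are independent $N(\varsigma\Delta/2,\varsigma^2)$ variables, where $\varsigma=4\Delta/(4+\Delta^2)$.

The matrix $W$ is independent of $\mathcal F$ and has independent $N(0,\Gamma)$ rows, with $\Gamma=\Sigma-\theta\theta^T/\Delta^2$. We have $W\beta^*=0$ and $\sum_j(1-\Gamma_{jj})\le b_2$, and the norms of $\vartheta$ and $\beta^*$ are bounded.

Every $\beta$ can be written as $\alpha\beta^*+w$, with $\alpha=\vartheta^T\beta$ and $\theta^Tw=0$. Then $w_{\mathcal N}=\beta_{\mathcal N}$, and since $qT^2=o(n)$,

$$X\beta=\alpha t+Ww,\qquad \|w\|_\Gamma^2\ge b_1\|w\|^2,\qquad T\|w_{\mathcal A}\|_1=o(\sqrt n)\|w\|. \tag{A.1}$$

Let $u$ be the unit vector proportional to $(s_i/n_{c_i})_{i\le n}$, where $n_1,n_2$ are the class counts in the whole sample. The screening ranks the variables by the absolute value of

$$u^TX_j=z_j+(u^Tt)\vartheta_j,\qquad z=W^Tu.$$

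Hence $\mathcal D$ is determined by $(\mathcal F,z)$.

Let $\Pi$ be the projection onto the orthogonal complement of $Ht$ in the range of $H$, and let $v=\Pi y/\|\Pi y\|$. Note that $Hu$ is a positive multiple of $y$, with $\|Hu\|^2\to1-\varepsilon$. The law of large numbers gives

$$\begin{gathered}\max_i|\sqrt n\,u_i-s_i|\to0,\qquad 2Hs=y+o_P(\sqrt n),\qquad t^Ty/\|Ht\|^2\to1,\\ \Pi y=r^*+o_P(\sqrt n),\qquad \|\Pi y\|^2/m\to\sigma^2,\qquad u^Tv\to\sigma\sqrt{1-\varepsilon}/2=\cos\phi.\end{gathered} \tag{A.2}$$

Let $\phi_n$ be the angle between $u$ and $v$. Define unit vectors $u'\perp u$ and $v'\perp v$ by

$$v=u\cos\phi_n+u'\sin\phi_n,\qquad u=v\cos\phi_n+v'\sin\phi_n,$$

and put $\xi=W^Tu'$.

Since $\Pi u$ is parallel to $v$, the space $\operatorname{range}(\Pi)\cap v^\perp$ is orthogonal to both $u$ and $u'$. Let $G$ hold the coordinates of the columns of $W$ in an orthonormal basis of this space. Given $(\mathcal F,z,\xi)$, its rows are independent $N(0,\Gamma)$, and

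$$\|\Pi(y-Ww)\|^2=(\|\Pi y\|-v^TWw)^2+\|Gw\|^2. \tag{A.3}$$

Apply Lemma 1 to $W$ with $\tau=T$. Apply it also, given $(\mathcal F,z)$, to the $d$ screened columns on $u^\perp$, with $\tau=\sqrt{2\log(d/n)}$. Uniformly over $w$ supported on $\mathcal D$, this yields

$$\begin{aligned}\|Ww\|&\le T\|w\|_1+O_P(\sqrt n)\|w\|,\\ \|(I-uu^T)Ww\|&\le(\sqrt\delta+o(1))\,T\|w\|_1+O_P(\sqrt n)\|w\|.\end{aligned} \tag{A.4}$$

For a bounded number of rows, Lemma 1 gives $o_P(\sqrt n)$ in place of $O_P(\sqrt n)$, because both values of $\tau$ diverge.

Define the compact set

$$\mathcal K=\{x\in\mathbb R^3:\ \|x\|\le1,\ x_2^2+x_3^2\le\delta\}.$$

If $\|x\|\le\Lambda+\eta_1$ and $\|(x_2,x_3)\|\le\sqrt\delta\Lambda+\eta_2$, then $x$ is within $\eta_1+\eta_2$ of $\Lambda\mathcal K$. We need two further facts.

**(K1)** On $\mathcal K$, the function $x_1\cos\phi+x_2\sin\phi$ has maximum $h$, attained only at $(\cos\psi,\sin\psi,0)$.

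**(K2)** On $\mathcal K$, $(x_1\cos\phi+x_2\sin\phi)^2+x_3^2\le h^2$.

Both are immediate if $\psi=\phi$. Otherwise, write $\|(x_2,x_3)\|=\sin\psi'$ with $\psi'\le\psi$. A unit vector at angle $\phi'\in[\phi,\pi/2]$ to the first axis has inner product at most $\cos(\phi'-\psi')\le h$ with $x$. Applying this to the unit vectors in the span of $(\cos\phi,\sin\phi,0)$ and $(0,0,1)$ gives (K2). The case of equality gives (K1).

**Lemma 4.** *For each $\eta>0$, with probability tending to one, $\mathcal A\subset\mathcal D$, and at least $n$ indices $j\in\mathcal D\cap\mathcal N$ satisfy $|v^TW_j|\ge(h-7\eta)T$.*

**Proof of Lemma 4:** We may take $\eta$ small. Call $j\in\mathcal N$ regular if $\Gamma_{jj}\ge1-\eta$ and $|(u^Tt)\vartheta_j|\le\eta T$. This property is determined by $\mathcal F$. Since $\sum_j(u^Tt)^2\vartheta_j^2=O_P(n)$, all but $o_P(n)$ indices are regular.

The expected number of $j$ with $|z_j|>T$ is at most $2n=o(d)$. Hence, with probability tending to one, fewer than $d$ screening statistics exceed $2T$. By (C2), those indexed by $\mathcal A$ all do. This proves the first claim.

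For the second claim, let $g$ be a centered Gaussian vector of length $k$, with variances in $[1-\eta,1]$ and covariance of norm at most $b_2$. If $k'\to\infty$ and $k/k'\to\infty$, then

$$P\Big(\#\big\{j:\ g_j>(1-\eta)\sqrt{2\log(k/k')}\big\}\ge k'\Big)\to1. \tag{A.5}$$

Indeed, the mean of the count is $\gg k'$. Entrywise powers of a correlation matrix do not increase its norm. Expanding the indicators in Hermite polynomials therefore bounds the variance by $b_2/(1-\eta)$ times the mean. Chebyshev's inequality gives (A.5).

Choose $d'\le d$ with $d'/n\to\infty$ and $\log(d'/n)/\log(p/n)\to\sin^2\psi$. By (A.5), at least $d'$ regular indices have $z_j\ge(\cos\psi-2\eta)T$. So the $d'$ largest screening statistics are at least $(\cos\psi-3\eta)T$. At least $d'/2$ of them belong to regular indices, and these indices satisfy $|z_j|\ge(\cos\psi-4\eta)T$.

The vector $\xi$ is independent of $(\mathcal F,z)$. By (A.5) again, $n$ of these indices also satisfy $\operatorname{sign}(z_j)\xi_j\ge(\sin\psi-2\eta)T$. The claim follows from $v^TW_j=z_j\cos\phi_n+\xi_j\sin\phi_n$. □

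**Lemma 5.** *Uniformly over $w$ supported on $\mathcal D$ with $\theta^Tw=0$,*

$$\|\Pi(y-Ww)\|+hT\|w_{\mathcal N}\|_1\ge(1-o_P(1))\sqrt{m(\sigma^2+\|w\|_\Gamma^2)}.$$

**Proof of Lemma 5:** Fix $\eta>0$. For such $w$ with $\|w\|_\Gamma\le1$, put $w_0=(1-\|w\|_\Gamma^2)^{1/2}$, and consider

$$F_\eta=\min_w\Big[\big\{(\sqrt m\,w_0-v^TWw)^2+\|Gw\|^2\big\}^{1/2}+(h+\eta)T\|w\|_1\Big].$$

By (A.1)–(A.3) and homogeneity in $(w_0,w)$, it suffices to show that $F_\eta\ge(1-o_P(1))\sqrt m$ for every $\eta$.

The square root equals

$$\max_{\|x\|\le1}\big\{x^TGw+(1-\|x\|^2)^{1/2}\,|\sqrt m\,w_0-v^TWw|\big\}.$$

Apply (G) in the variable $\Gamma^{1/2}w$, conditionally on $(\mathcal F,z,\xi)$. This replaces $x^TGw$ by $\|w\|_\Gamma\, g_1^Tx+\|x\|\,g^Tw$, with an independent $g\sim N(0,\Gamma)$. Choosing $x=\|w\|_\Gamma\, g_1/\|g_1\|$ bounds the new objective below by

$$\min\{\|g_1\|,\sqrt m\}-\big\{(v^TWw)^2+(g^Tw)^2\big\}^{1/2}+(h+\eta)T\|w\|_1. \tag{A.6}$$

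Now use (A.4) in its version for the three rows $z,\xi,g$. The vector $(z^Tw,\xi^Tw,g^Tw)$ lies within $o(1)T\|w\|_1+o_P(\sqrt n)$ of $T\|w\|_1\mathcal K$, uniformly in $w$. By (K2), the square root in (A.6) is at most $(h+o_P(1))T\|w\|_1+o_P(\sqrt n)$. Since $\|g_1\|/\sqrt m\to1$, the bound follows. □

**Proof of Lemma 2:** Put $Q_*=\sigma^2(\nu-\nu^2/2)$. If $\gamma=\lambda$, the penalty does not depend on $a$, so we may assume $ab_1\nu^2>1$ in all cases.

*Step 1: an upper bound for the minimum.* Take $w$ supported on the $n$ indices of Lemma 4, with entries of equal size and with the signs of $v^TW_j$. Scale it so that $v^TWw=(1-\nu)\sigma\sqrt m$. Then

$$\|w\|_1\le\frac{(1-\nu)\sigma\sqrt m}{(h-7\eta)T},\qquad \|w\|=O(1/T).$$

This vector is determined by $(\mathcal F,z,\xi)$, so $\|Gw\|=o_P(\sqrt n)$.

Add to $w$ the multiple of $\beta^*$ that makes the residual orthogonal to $Ht$. By (A.4), the multiple is $O_P(1)$, so its penalty is $O_P(\lambda\sqrt q)=o_P(1)$. By (A.3), the loss tends to $\nu^2\sigma^2/2$. The penalty on $w$ is at most

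$$\lambda\|w\|_1\le\nu(1-\nu)\sigma^2\frac{h}{h-7\eta}+o(1).$$

Letting $\eta\to0$ shows that the minimum is at most $Q_*+o_P(1)$.

*Step 2: the deviation from the Bayes direction vanishes.* Write a near-minimizer as $\beta=\alpha\beta^*+w$, as in (A.1), and put

$$r=y-Z\beta,\qquad L=\frac{hT\|\beta_{\mathcal N}\|_1}{\sqrt m},\qquad \rho=\frac{\sigma}{(\sigma^2+\|w\|_\Gamma^2)^{1/2}},\qquad \nu_n=\min\Big\{1,\frac\lambda{\lambda_0}\Big\}.$$

Lemma 5 gives $\|r\|/\sqrt m+L\ge(1-o_P(1))\sigma/\rho$. Since $J_{\lambda,\gamma}(x)\ge J_{\lambda,\gamma}(\rho x)\ge\lambda\rho x-\rho^2x^2/(2a)$,

$$\sum_jJ_{\lambda,\gamma}(|\beta_j|)\ge\rho\nu_n\sigma L-\frac{\sigma^2(1-\rho^2)}{2ab_1}. \tag{A.7}$$

Also $\|r\|^2/(2m)\ge\rho\nu_n\sigma\|r\|/\sqrt m-\rho^2\nu_n^2\sigma^2/2$. Adding the two bounds gives

$$Q(\beta)\ge Q_*+\frac{\sigma^2}{2}\Big(\nu^2-\frac1{ab_1}\Big)(1-\rho^2)-o_P(1).$$

By Step 1, $\rho\to1$. Hence $\|w\|\to0$, and $L=O_P(1)$ by (A.7).

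*Step 3: the residual.* Put $V=v^TWw/\sqrt m$, so that $v^Tr/\sqrt m=\sigma-V+o_P(1)$. Completing the square and using (A.7),

$$Q(\beta)-Q_*\ge\tfrac12\|r/\sqrt m-\nu\sigma v\|^2+\nu\sigma(L-V)-o_P(1). \tag{A.8}$$

Describe $Ww/\sqrt m$ by three numbers: its coordinates along $u$ and $u'$, and the norm of the remainder. By (A.4), this triple lies within $o_P(1)$ of $(L/h)\mathcal K$. Thus (K1) gives $V\le L+o_P(1)$, and both terms on the right of (A.8) tend to zero.

It follows that $r=\nu r^*+o_P(\sqrt n)$, and that $V$ and $L$ both tend to $(1-\nu)\sigma$.

*Step 4: the fit on all samples.* The uniqueness in (K1) and the compactness of $\mathcal K$ give

$$Ww=\frac{(1-\nu)\sigma\sqrt m}{h}\,(u\cos\psi+u'\sin\psi)+o_P(\sqrt n).$$

Up to $o_P(1)$, the vector in parentheses is $\{u\sin(\phi-\psi)+v\sin\psi\}/\sin\phi$. Moreover, $\sigma\sqrt m\sim2\sqrt n\cos\phi$ and

$$\frac{\sin\psi}{h\sin\phi}=1-\frac{\tan(\phi-\psi)}{\tan\phi}.$$

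Hence (A.2) yields

$$W\beta=Ww=2\ell s+(1-\nu-\ell)\Pi y+o_P(\sqrt n). \tag{A.9}$$

Take the inner product of $r=y-\alpha Ht-HWw$ with $Ht$. By Step 3, (A.2) and (A.9), we get $\alpha\to1-\ell$. All the assertions now follow from (A.1). □

**Proof of Lemma 3:** Since $x_i^T\hat\beta=(\vartheta^T\hat\beta)t_i+(W\hat\beta)_i$ and $\vartheta^T\hat\beta\to1-\ell$, we must show that $(W\hat\beta)_i=2\ell s_i+o_P(1)$.

The coordinate vector $e_i$ is orthogonal to $v$. Hence

$$e_i=\omega v'+\sqrt{1-\omega^2}\,f,\qquad \omega=u_i/\sin\phi_n=O_P(n^{-1/2}),$$

where $f$ is an $\mathcal F$-measurable unit vector orthogonal to $u$ and $v$. By (A.2) and (A.9), $\omega v'^TW\hat\beta=2\ell s_i+o_P(1)$. It remains to prove that

$$\zeta^T\hat\beta\to0,\qquad\text{where }\zeta=W^Tf.$$

The vector $\zeta$ is independent of the screening, but it enters the training loss weakly. We compare minima under a small Gaussian rotation, a device familiar from the study of disorder chaos (Chatterjee, 2014).

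*Step 1: removing $\zeta$.* Let $\mathcal B$ be the set of $\beta$ supported on $\mathcal D$ with $\|\beta\|\le C$ and $T\|\beta\|_1\le C\sqrt m$. For a large constant $C$, Lemma 2 gives $\hat\beta\in\mathcal B$ with probability tending to one. Put

$$M=m^{-1/2}\sup_{\beta\in\mathcal B}\big(\|y\|+\|t\|\,|\vartheta^T\beta|+\|W\beta\|\big).$$

By Lemma 1, $E(M^2\mid\mathcal F)$ is bounded by a constant with probability tending to one.

Write $r(\beta)=y-Z\beta$. Let $r^0$ and $Q^0$ be the residual and objective obtained when $W$ is replaced by $W^0=W-f\zeta^T$. Let $\beta^0$ minimize $Q^0$ over $\mathcal B$, chosen independently of $\zeta$. Put $\omega'=\omega/\sqrt{1-\omega^2}$. Since $He_i=0$, we have $Hf=-\omega'Hv'$, and therefore

$$r-r^0=\omega'(\zeta^T\beta)Hv',\qquad m(Q-Q^0)=\tfrac12\,\omega'(\zeta^T\beta)\,v'^T(r+r^0). \tag{A.10}$$

Uniformly on $\mathcal B$, it follows that $\|r-r^0\|=O_P(1)$ and $Q-Q^0=o_P(1)$. So $\beta^0$ is a near-minimizer, and Lemma 2 applies to both $\hat\beta$ and $\beta^0$.

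At these two points, $v'^Tr=o_P(\sqrt n)$, so (A.10) gives $m|Q-Q^0|=o_P(1)|\zeta^T\beta|$. Also $\zeta^T\beta^0\to0$, because it is conditionally centered normal with variance $\|\beta^0\|_\Gamma^2\to0$. Since $Q(\hat\beta)\le Q(\beta^0)$, we obtain

$$m\{Q^0(\hat\beta)-Q^0(\beta^0)\}\le o_P(1)\,(1+|\zeta^T\hat\beta|). \tag{A.11}$$

Finally, $k(\beta)=u'^Tr^0(\beta)/\sqrt m$ tends to $\nu\sigma\sin\phi>0$ at both points.

*Step 2: rotation.* Fix $\eta\in(-1,1)$. In $W^0$, replace the component $u'\xi^T$ by $u'\xi_\eta^T$, where

$$\xi_\eta=\sqrt{1-\eta^2/m}\;\xi+\eta\,\zeta/\sqrt m,$$

and call the resulting objective $Q^\eta$. The vectors $\xi$ and $\zeta$ are independent $N(0,\Gamma)$. They are also independent of $\mathcal F$, of $\mathcal B$ and of the other components of $W$. Hence $\min_{\mathcal B}Q^\eta$ and $\min_{\mathcal B}Q^0$ have the same law given $\mathcal F$.

The residual changes by $-\{(\xi_\eta-\xi)^T\beta\}Hu'$. Expanding the square gives, for every $\beta\in\mathcal B$,

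$$m\{Q^\eta(\beta)-Q^0(\beta)\}\le-\eta\,k(\beta)\,\zeta^T\beta+3\eta^2M^2. \tag{A.12}$$

Define

$$U_\eta=m\Big\{Q^0(\beta^0)-\min_{\mathcal B}Q^\eta\Big\}-\eta\,k(\beta^0)\,\zeta^T\beta^0+3\eta^2M^2.$$

By (A.12) at $\beta^0$, $U_\eta\ge0$. Its first two terms have conditional mean zero, so $E(U_\eta\mid\mathcal F)=3\eta^2E(M^2\mid\mathcal F)$. By (A.12) at $\hat\beta$,

$$\eta\,k(\hat\beta)\,\zeta^T\hat\beta\le U_\eta+\eta\,k(\beta^0)\,\zeta^T\beta^0+m\{Q^0(\hat\beta)-Q^0(\beta^0)\}.$$

Use this with both signs of $\eta$, together with (A.11). For fixed $\eta>0$,

$$\{\eta\nu\sigma\sin\phi-o_P(1)\}\,|\zeta^T\hat\beta|\le U_\eta+U_{-\eta}+o_P(1).$$

Markov's inequality gives $\limsup P(|\zeta^T\hat\beta|>\sqrt\eta)\le C'\sqrt\eta$, with $C'$ independent of $\eta$. Letting $\eta\to0$ completes the proof. □

**Proof of Theorem 1:** The centering term in (2.2) is the inner product of $X\hat\beta$ with a vector within $o_P(n^{-1/2})$ of $1_{\mathcal I}/m$. It tends to zero by (3.2).

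By Lemma 2, $\hat\theta^T\hat\beta=y^TZ\hat\beta/m\to4-\nu\sigma^2>0$. Also $\hat\beta^T\hat\Sigma\hat\beta\le\|Z\hat\beta\|^2/(m-2)=O_P(1)$ and $m_2/m_1\to1$. Thus $S_{\mathcal I}(x)=x^T\hat\beta+o_P(1)$, with a remainder that does not depend on $x$. Since $\hat\beta=(1-\ell)\beta^*+o_P(1)$ and $\ell<1$, ERR tends to the Bayes error.

By Lemma 3, the indicator that sample $i$ is misclassified equals

$$I\{(1-\ell)s_it_i+2\ell\le0\}$$

with probability tending to one. This holds uniformly in $i$, by exchangeability and because there are at most two fold sizes. The displayed indicators are independent, and their common mean is the right side of (3.3). The law of large numbers completes the proof. □

**Proof of Theorem 2:** We apply Stein's formula to the noise in $t$, in the manner of Bellec and Zhang (2021). Let $\mathcal V=\operatorname{range}(H)\cap y^\perp$, which has dimension $m-2$ and is orthogonal to $u$ and $s$. The projection of $t$ on $\mathcal V$ is $\varsigma g$, with $g$ standard Gaussian on $\mathcal V$. Condition on the labels, on $W$ and on the rest of $t$. This fixes $\mathcal D$, and we may assume $Q(0)\le3$.

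Let $f(g)$ be the projection of the LASSO residual $r$ on $\mathcal V$. This function is bounded, continuous and semi-algebraic, and hence locally absolutely continuous on lines.

Almost surely, the solution is unique, with support $\mathcal S$ and with $Z_{\mathcal S}$ of full column rank (Tibshirani, 2013). The inactive optimality conditions are almost surely strict, because the columns of $Z$ have a joint density on the range of $H$. So the support and signs are locally constant. Put

$$\hat\alpha=\vartheta^T\hat\beta,\qquad \chi=Z_{\mathcal S}(Z_{\mathcal S}^TZ_{\mathcal S})^{-1}\vartheta_{\mathcal S},$$

and let $\Pi_{\mathcal S}$ be the projection onto the columns of $Z_{\mathcal S}$. Differentiating the equation $Z_{\mathcal S}^Tr=m\lambda\operatorname{sign}(\hat\beta_{\mathcal S})$ gives

$$dr=-\varsigma\{\hat\alpha(I-\Pi_{\mathcal S})+\chi f^T\}\,dg,\qquad d\hat\alpha=\varsigma\,(\|\chi\|^2f-\hat\alpha\chi)^Tdg. \tag{A.13}$$

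We first bound the rank-one term. The minimization may be restricted to $\|\beta\|_1\le3/\lambda$. On this set, $|\vartheta^T\beta|\le\bar\alpha$ with $\bar\alpha^2=O(\lambda^{-2})=o(m)$.

Let $\mathcal E(g)=m\min Q$. Then $\mathcal E(g)-\varsigma^2\bar\alpha^2\|g\|^2/2$ is a minimum of concave functions, so it is concave. The singular part of the distributional Hessian of $\mathcal E$ is therefore non-positive, and integration by parts gives

$$E(g^T\nabla\mathcal E)\le E\operatorname{tr}\nabla^2\mathcal E,$$

where the Hessian on the right is taken pointwise. Here $\nabla\mathcal E=-\varsigma\hat\alpha f$, so the left side is $O(\bar\alpha m)$. By (A.13),

$$\varsigma^{-2}\operatorname{tr}\nabla^2\mathcal E\le\hat\alpha^2m+2\hat\alpha\chi^Tf-\|\chi\|^2\|f\|^2\le\bar\alpha^2(m+2)-\tfrac12\|\chi\|^2\|f\|^2.$$

Consequently $E\|\chi\|^2\|f\|^2=o(m^2)$.

By (A.13), we then have $E\|\nabla f\|_F^2=o(m^2)$. Thus $f\in W^{1,2}$, and (S) gives

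$$g^Tf=\operatorname{div}f+o_P(m)=-\varsigma\hat\alpha\,(m-|\mathcal S|)+o_P(m).$$

On the other hand, Lemma 2 gives $\hat\alpha\to1-\ell$ and

$$g^Tf=\nu g^T(y-Ht)+o_P(m)=-\nu\varsigma m+o_P(m).$$

Hence $|\mathcal S|/m\to\kappa$.

For leave-one-out, $\tan\phi=\Delta/2$ and $\Delta/2+2/\Delta=1/(\sin\phi\cos\phi)$. When $\delta>0$, (3.1) gives $\ell/(1-\ell)=\kappa\sin(\phi-\psi)\cos\phi/\sin\psi$. The second term in (3.3) is therefore $\kappa(\cot\psi-\cot\phi)$, which proves (3.4). □

**Proof of Corollary 1:** Since $\delta<R^2$, we have $\sin^2\psi=\delta$ for every $\varepsilon$, and

$$\frac{\lambda_0\sqrt n}{T}\to\frac{\sigma^2}{2}(\cos\psi+\sin\psi\tan\phi).$$

This limit is non-decreasing in $\varepsilon$, so $l_1$ also gives $\nu<1$ in the inner folds.

The proof of Theorem 1 applies to the inner cross-validation, because Lemma 3 allows any training set and any sample outside it. The limit (3.3) is strictly increasing in $\nu$. Hence $l_1$ is chosen with probability tending to one. By exchangeability, it is chosen in all but $o_P(n)$ of the outer folds. □

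**Proof of Theorem 3:** Leave out sample $i$. Let $\tilde\beta$ be the unscreened LASSO, which is almost surely unique.

Lemmas 4 and 5 and Steps 1–3 of the proof of Lemma 2 remain valid for this problem. Take $d=p$, $t=0$, $W=X$, $w=\beta$, $\Pi=H$, $\phi=\psi=0$ and $\sigma=2$. The vector $u'$ is well defined because $u_i\ne0=v_i$. Thus every near-minimizer has norm $o_P(1)$ and residual $2\nu\sqrt m\,v+o_P(\sqrt n)$.

Let $r^{(j)}$ be the LASSO residual when variable $j$ is omitted. Setting $\tilde\beta_j$ to zero changes $Q$ by $o_P(1)$ uniformly in $j$, since $\|\tilde\beta\|\to0$ and $\max_j\|Z_j\|=O_P(\sqrt n)$. Applying the previous statement to the worst $j$ gives

$$\max_j\|r^{(j)}/\sqrt m-2\nu v\|\to0.$$

The column $X_j$ is independent of $(r^{(j)},u,v)$. Also $\|u-v\|\to0$ and $\log p=O(T^2)$. A Gaussian union bound therefore gives

$$\max_j\big|X_j^T(r^{(j)}/\sqrt m-2\nu u)\big|=o_P(T).$$

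If $\tilde\beta_j\ne0$, then $|X_j^Tr^{(j)}|>m\lambda\ge(2\nu-o(1))\sqrt m\,T$. Hence, with probability tending to one, the support of $\tilde\beta$ lies in the set

$$\{j:\ |u^TX_j|\ge(1-\delta/4)T\}.$$

The expected size of this set is at most $2n(p/n)^{\delta/2}=o(d)$. So it is contained in $\mathcal D$, and $\hat\beta=\tilde\beta$, with probability tending to one.

The unscreened prediction at $x_i$ is independent of $c_i$, so it is wrong with probability exactly $1/2$. Exchangeability gives $E(\mathrm{CV})\to1/2$. □
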